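\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\PP}{(\mathcal P)}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Grouping of Constraints and Duality\\ in Generalized Polyhedral Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized polyhedral convex optimization problem with $n$ constraints has one conjugate dual for each way of grouping the constraints. We determine how the optimal values of these duals can be related. Each dual computes the value of a relaxation of the affine constraint. Conversely, for every feasible problem in a normed space whose affine constraint has infinite codimension, any monotone family of relaxations is obtained by writing that constraint as a suitable intersection. Monotonicity is the only restriction on the dual values, and the least number of linear inequalities needed to produce prescribed values is the nonnegative rank of the partial matrix of their differences. In particular, one inequality suffices to give all $2^{n-1}-1$ two-block duals independently prescribed gaps. Among complete bornological spaces the only exceptions are products and direct sums of lines, where no gap occurs. In Hilbert spaces we also find a complete set of rules for comparing duals over all objectives.

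\medskip\noindent
\textbf{Keywords} Generalized polyhedral convex set $\cdot$ Conjugate duality $\cdot$ Lagrangian decomposition $\cdot$ Sum of closed subspaces $\cdot$ Nonnegative rank

\medskip\noindent
\textbf{Mathematics Subject Classification} 90C46 $\cdot$ 90C48 $\cdot$ 49N15 $\cdot$ 15A23
\end{abstract}

\section{Introduction}

Cutting a closed affine subspace of a locally convex space by finitely many closed half-spaces gives a \emph{generalized polyhedral convex set}. The notion is due to Bonnans and Shapiro \cite[Definition~2.195]{BS}. A calculus for these sets, and for the functions and multifunctions built from them, has been developed in \cite{LYen,LYY,LNY}.

\medskip
Luan and Yao \cite{LY} considered the minimization of a generalized polyhedral convex function $\varphi$ over a generalized polyhedral convex set $D$, together with the dual problem
\begin{equation}\label{LYdual}
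\max\{-\varphi^*(-x^*)-\sigma_D(x^*)\mid x^*\in X^*\},
\end{equation}
where $\sigma_D$ is the support function of $D$. Their strong duality theorems apply when $\varphi$ or $D$ is polyhedral, or when $D-\dom\varphi$ is a closed subset of a Banach space. They also gave a solvable problem whose dual objective is identically $-\infty$, and asked whether a finite positive gap is possible.

\medskip
Problem \eqref{LYdual} depends on a modelling decision, because each constraint can be imposed either through $D$ or through $\dom\varphi$. A list of $n$ constraints can be divided into two groups in $2^{n-1}-1$ ways, and further duals arise from more groups or from overlapping ones. In finite dimensions, all these duals of a feasible problem have the same value. We ask what happens in general: \emph{how are the values of the different duals of one problem related?} For instance, does strong duality for some groupings force it for others? Do finitely many inequalities limit the number of different gaps?

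\medskip
Duals of this kind are known in integer programming as Lagrangian decompositions; see Guignard and Kim \cite{GK}. For convex problems with many blocks, conditions for a zero gap are given by Bertsekas \cite{Be} and by Bo\c t and Csetnek \cite{BC}. Z\u alinescu \cite{Za} analyses gaps in infinite-dimensional conic linear programming, and Feshchenko \cite{Fe} studies the closedness of sums of $n$ subspaces of a Hilbert space. We know of no earlier description of the joint behaviour of all the duals of a convex problem.

\medskip
We give such a description for generalized polyhedral problems. Merging groups cannot lower the dual value, and it turns out that nothing else is true in general. The phenomenon is not tied to special objectives or feasible sets: one can keep both fixed and change only the way the affine constraint is written (Theorem~\ref{converse}). The number of inequalities required by a given table of values is determined exactly (Theorem~\ref{rank}), by a formula parallel to Yannakakis' theorem on extended formulations \cite{Ya}. If duals are compared over all objectives at once, exactly one further rule appears in Hilbert spaces (Theorem~\ref{compare}), while some Banach spaces obey additional rules.

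\medskip
Section 2 fixes the notation and defines the dual problems. Section 3 proves a relaxation theorem and its converse. Prescribed optimal values are treated in Section 4, and comparison over all objectives in Section 5.

\section{Preliminaries}

Throughout, $X$ is a real locally convex Hausdorff topological vector space (lcHtvs) with dual $X^*$. We write $M^\perp\subset X^*$ for the annihilator of $M\subset X$, $\delta_D$ for the indicator function of $D$, and $f^*$ for the conjugate of $f$. We fix $n\geq2$, put $[n]=\{1,\dots,n\}$, and agree that $\sup\emptyset=-\infty$.

\medskip
Let $K\neq\emptyset$ and $J_0,\dots,J_n$ be pairwise disjoint finite sets, $J=J_0\cup\dots\cup J_n$, and $I=K\cup J$. For $j\in I$, let $g_j$ be a continuous affine function on $X$ with linear part $u_j^*$. Put $P_i=\{x\mid g_j(x)\leq0,\ j\in J_i\}$. Given closed affine subspaces $L_1,\dots,L_n$, we consider
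\[
\PP\qquad \min\{f(x)\mid x\in D_1\cap\dots\cap D_n\},\qquad f=\max_{k\in K}g_k+\delta_{P_0},\quad D_i=L_i\cap P_i .
\]
A proper generalized polyhedral convex function is the sum of such an $f$ and the indicator function of a closed affine subspace \cite[Theorem~3.2]{LYY}. So every problem of \cite{LY} has this form. If $K$ is a singleton and $J_0=\emptyset$, we call $\PP$ a \emph{generalized linear program with $|J|$ inequalities}.

\medskip
\emph{We always assume that there is a point $\bar x\in P_0\cap D_1\cap\dots\cap D_n$.} Put $M_i=L_i-\bar x$ and, for nonempty $S\subset[n]$,
\[
D_S=\bigcap_{i\in S}D_i,\qquad M_S=\bigcap_{i\in S}M_i,\qquad J_S=\bigcup_{i\in S}J_i .
\]
Let $M=M_{[n]}$ and $L=\bar x+M=L_1\cap\dots\cap L_n$. Define $b\in\R^I$ and $\Phi:X\to\R^I$ by $b_j=g_j(\bar x)$ and $(\Phi x)_j=\la u_j^*,x\ra$. Thus $\Phi^*\lambda=\sum_j\lambda_ju_j^*$, and $b_j\leq 0$ for $j\in J$. For a closed affine subspace $A\supset L$, the value of the corresponding \emph{relaxation} of $\PP$ is
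\[
\val(A)=\inf\{f(x)\mid x\in A\cap P_1\cap\dots\cap P_n\}.
\]
The optimal value of $\PP$ is $\val(L)$.

\begin{definition}
A \emph{cover} is a family $\Gamma$ of nonempty subsets of $[n]$, called \emph{blocks}, whose union is $[n]$ and none of which contains another. We write $\Gamma\leq\Delta$ if every block of $\Gamma$ lies in a block of $\Delta$. A \emph{splitting} is a partition of $[n]$ into two blocks.
\end{definition}

The relation $\leq$ is a partial order with greatest element $\top=\{[n]\}$. The least upper bound $\Gamma\vee\Delta$ consists of the maximal members of $\Gamma\cup\Delta$. Distinct splittings are incomparable.

\begin{definition}
The \emph{dual problem} of $\PP$ associated with a cover $\Gamma$ is
\[
(\mathcal D_\Gamma)\qquad\max\Big\{-f^*\Big(-\sum_{S\in\Gamma}x_S^*\Big)-\sum_{S\in\Gamma}\sigma_{D_S}(x_S^*)\ \Big|\ x_S^*\in X^*,\ S\in\Gamma\Big\}.
\]
Its optimal value is denoted by $v(\Gamma)$.
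\end{definition}

To a cover we attach the linear subspaces
\[
W_\Gamma=\sum_{S\in\Gamma}M_S^\perp\subset X^*,\qquad \Lambda_\Gamma=\{\lambda\in\R^I\mid\Phi^*\lambda\in W_\Gamma\}.
\]
Both increase with $\Gamma$. We have $W_\top=M^\perp$ and $\Lambda_\top=\Phi(M)^\perp$. The common kernel of the functionals in $W_\Gamma$ is $M$, so $W_\Gamma$ is weak$^*$-dense in $M^\perp$.

\medskip
We use the duality theorem of finite-dimensional linear programming in the following form. The hypothesis on $b$ makes the minimization problem feasible.

\begin{lemma}[{See \cite[Section~7.4]{Sc}}]\label{LP}
Let $E\subset\R^I$ be a linear subspace, and let $b\in\R^I$ satisfy $b_j\leq0$ for $j\in J$. Then
\[
\inf\Big\{\max_{k\in K}q_k\ \Big|\ q\in b+E,\ q_j\leq0\ (j\in J)\Big\}
=\sup\Big\{\la\lambda,b\ra\ \Big|\ \lambda\in E^\perp,\ \lambda\geq0,\ \sum_{k\in K}\lambda_k=1\Big\}.
\]
If the common value is finite, both extrema are attained.
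\end{lemma}

\begin{definition}
A lcHtvs $Y$ is \emph{rich} if $Y$ contains a bounded linearly independent sequence and $Y^*$ contains a weak$^*$-bounded linearly independent sequence. It is \emph{countably separated} if some countable subset of $Y^*$ separates the points of $Y$.
\end{definition}

An infinite-dimensional normed space is rich in its norm topology and in its weak topology. So is its dual in the weak$^*$ topology.

\section{Relaxation Theorems}

We first show that each dual problem computes the value of a relaxation of $\PP$.

\begin{theorem}[Relaxation theorem]\label{direct}
For every cover $\Gamma$,
\begin{equation}\label{formula}
v(\Gamma)=\sup\Big\{\la\lambda,b\ra\ \Big|\ \lambda\in\Lambda_\Gamma,\ \lambda\geq0,\ \sum_{k\in K}\lambda_k=1\Big\},
\end{equation}
and $(\mathcal D_\Gamma)$ has a solution if this value is finite. Moreover, there are closed affine subspaces $A_\Gamma$ with
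\begin{equation}\label{antitone}
A_\top=L,\qquad A_\Gamma\supset A_\Delta\ \text{ whenever }\Gamma\leq\Delta,
\end{equation}
such that $v(\Gamma)=\val(A_\Gamma)$ for all $\Gamma$. In particular, $v(\top)$ is the optimal value of $\PP$, and $\Gamma\leq\Delta$ implies $v(\Gamma)\leq v(\Delta)$.
\end{theorem}

\begin{proof}
Let $x^*\in X^*$. The minimization of $f+x^*$ over $X$, and that of $-x^*$ over $D_S$, involve only finitely many functionals on $X$ and on $\bar x+M_S$, respectively. Applying Lemma~\ref{LP} to the images of $X$ and $M_S$ under these functionals gives
\begin{align*}
-f^*(-x^*)&=\la x^*,\bar x\ra+\sup\Big\{\sum_{j\in K\cup J_0}\lambda_jb_j\ \Big|\ \lambda\geq0,\ \sum_{k\in K}\lambda_k=1,\ x^*=-\sum_{j\in K\cup J_0}\lambda_ju_j^*\Big\},\\
-\sigma_{D_S}(x^*)&=-\la x^*,\bar x\ra+\sup\Big\{\sum_{j\in J_S}\mu_{S,j}b_j\ \Big|\ \mu_S\geq0,\ x^*\in\sum_{j\in J_S}\mu_{S,j}u_j^*+M_S^\perp\Big\}.
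\end{align*}
Insert these expressions in $(\mathcal D_\Gamma)$. The terms containing $\bar x$ cancel. For $j\in J\setminus J_0$, let $\lambda_j$ be the sum of the $\mu_{S,j}$ over all $S\in\Gamma$ with $j\in J_S$. Since $\Gamma$ covers $[n]$, these sums can take arbitrary nonnegative values. The objective becomes $\la\lambda,b\ra$, and functionals $x_S^*$ compatible with the given multipliers exist if and only if $\Phi^*\lambda\in W_\Gamma$. This proves \eqref{formula}. If the value is finite, an optimal $\lambda$ exists, and the corresponding functionals solve $(\mathcal D_\Gamma)$.

Put $E_\Gamma=\Lambda_\Gamma^\perp$. From $\ker\Phi^*\subset\Lambda_\Gamma\subset\Lambda_\top$ we get $\Phi(M)=E_\top\subset E_\Gamma\subset\Phi(X)$. Choose a linear right inverse $R:\Phi(X)\to X$ of $\Phi$ which maps $\Phi(M)$ into $M$, and set $A_\Gamma=L+R(E_\Gamma)$. This is a finite-dimensional extension of $L$, hence closed, and \eqref{antitone} holds. As $\Phi(A_\Gamma-\bar x)=E_\Gamma$, Lemma~\ref{LP} identifies $\val(A_\Gamma)$ with the right-hand side of \eqref{formula}.
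\end{proof}

\begin{remark}\label{two}
Let $\Gamma=\{S,T\}$, $\varphi=f+\delta_{D_S}$ and $D=D_T$. The equality $v(\top)=\val(L)$, applied to the minimization of $f+x^*$ over $D_S$, reads
\[
-\varphi^*(-x^*)=\sup\{-f^*(-x^*-x_S^*)-\sigma_{D_S}(x_S^*)\mid x_S^*\in X^*\}.
\]
Hence the dual \eqref{LYdual} of Luan and Yao has value $v(\Gamma)$, attained when finite. By the equality case of the Fenchel--Young inequality, a solution $u$ of $\PP$ satisfies $0\in\partial\varphi(u)+N_D(u)$ if and only if $v(\Gamma)=v(\top)$.
\end{remark}

The next theorem says that \eqref{antitone} is all that can be said about the relaxations. The objective, the inequalities and the feasible set are given in advance. Only the representation of $L$ as an intersection is chosen.

\begin{theorem}[Converse relaxation theorem]\label{converse}
Let the functions $g_j$, $j\in I$, and a closed affine subspace $L=\bar x+M$ be given, with $\bar x\in P_0\cap\dots\cap P_n$. Suppose that $X/M$ is rich, and is either metrizable or countably separated. Then, for every family of closed affine subspaces $A_\Gamma$ satisfying \eqref{antitone}, there are closed affine subspaces $L_1,\dots,L_n$ such that
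\[
L_1\cap\dots\cap L_n=L\qquad\text{and}\qquad v(\Gamma)=\val(A_\Gamma)\ \text{ for every cover }\Gamma .
\]
\end{theorem}

The proof rests on two lemmas. In both, $Y$ is a rich lcHtvs which is metrizable or countably separated, $\Psi:Y\to\R^I$ is a continuous linear map, and $(y_t)_{t\in T}$ is a finite family in $\Psi(Y)$.

\begin{lemma}\label{system}
For every finite set $\Omega$, there exist a closed subspace $Z\subset Y$ and a biorthogonal system in $Z\times Z^*$, formed by pairs $(z_{t,k},z^*_{t,k})$ and $(e_{\alpha,k},e^*_{\alpha,k})$ with $t\in T$, $\alpha\in\Omega$, $k\geq1$, such that:
\begin{itemize}
\item[\rm(a)] $e_{\alpha,k}\to0$ as $k\to\infty$, for each $\alpha$;
\item[\rm(b)] for each $t$, the series $\sum_kz^*_{t,k}$ converges pointwise on $Z$ to some $\zeta_t^*\in Z^*$;
\item[\rm(c)] $\Psi x=\sum_t\la\zeta_t^*,x\ra y_t$ for all $x\in Z$; in particular, $\Psi z_{t,k}=y_t$;
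\item[\rm(d)] the functionals of the system separate the points of $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $Y$ is metrizable. Choose a separable closed subspace containing a preimage of each $y_t$, a bounded independent sequence, and a countable set on which a weak$^*$-bounded independent sequence of functionals remains independent. This subspace is rich. Being separable and metrizable, it is countably separated. So in all cases we may assume that a sequence $(\phi_l^*)$ in $Y^*$ separates the points of $Y$. Fix absolutely convex sets $B\subset Y$ and $B'\subset Y^*$, bounded and weak$^*$-bounded respectively, with infinite-dimensional spans.

The fibres $\Psi^{-1}(y_t)$ are infinite-dimensional. Hence there are linearly independent vectors $h_{t,0}$ with $\Psi h_{t,0}=y_t$, and functionals $h^*_{t,0}$ biorthogonal to them. We extend this system one pair at a time, following an enumeration of all indices $(t,k)$ and $(\alpha,k)$ with $k\geq1$. At step $l$, let $H$ be the common kernel of $\Psi$, of $\phi_1^*,\dots,\phi_l^*$, and of the functionals already chosen. It has finite codimension.
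\begin{itemize}
\item If the index is $(\alpha,k)$, take a nonzero vector $e_{\alpha,k}\in H\cap\spn B$, scaled so that $e_{\alpha,k}\in k^{-1}B$. It is not in the span of the earlier vectors. Choose $e^*_{\alpha,k}$ equal to $1$ at $e_{\alpha,k}$ and to $0$ at the earlier vectors.
\item If the index is $(t,k)$, note that the elements of $\spn B'$ vanishing at the earlier vectors form an infinite-dimensional space, while $H^\perp$ is finite-dimensional. Take such an element $h^*_{t,k}\notin H^\perp$, scaled so that $h^*_{t,k}\in k^{-1}B'$. Choose $h_{t,k}\in H$ with $\la h^*_{t,k},h_{t,k}\ra=1$.
\end{itemize}
The resulting system is biorthogonal and satisfies (a). Let $Z$ be the closed span of its vectors, restrict all functionals to $Z$, and put
\[
z_{t,k}=h_{t,0}+\dots+h_{t,k-1},\qquad z^*_{t,k}=h^*_{t,k-1}-h^*_{t,k}\qquad(k\geq1).
\]
These pairs, together with the pairs $(e_{\alpha,k},e^*_{\alpha,k})$, are again biorthogonal. The partial sums in (b) equal $h^*_{t,0}-h^*_{t,k}$, and $h^*_{t,k}\to0$ pointwise. So (b) holds with $\zeta_t^*=h^*_{t,0}$. The identity in (c) holds at each $h_{t,k}$ and each $e_{\alpha,k}$, hence on $Z$.

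Finally, suppose that all $z^*_{t,k}$ and $e^*_{\alpha,k}$ vanish at $x\in Z$. Then $\la h^*_{t,k},x\ra$ is independent of $k\geq0$ and tends to $0$, so it is $0$. Each $\phi_l^*$ vanishes at all but finitely many of the vectors $h_{t,k}$ and $e_{\alpha,k}$. On $Z$ it is therefore a finite linear combination of the $h^*_{t,k}$ and $e^*_{\alpha,k}$. Thus $\la\phi_l^*,x\ra=0$ for all $l$, and $x=0$.
\end{proof}

\begin{lemma}\label{key}
Let a cover $\Delta_t\neq\top$ be given for each $t\in T$. There are closed subspaces $N_1,\dots,N_n$ of $Y$ with intersection $\{0\}$ such that, for every cover $\Gamma$ and every $\lambda\in\R^I$,
\begin{equation}\label{keyeq}
\Psi^*\lambda\in\sum_{S\in\Gamma}N_S^\perp\quad\Longleftrightarrow\quad\la\lambda,y_t\ra=0\ \text{ for all $t$ with }\Gamma\leq\Delta_t .
\end{equation}
Here $N_S=\bigcap_{i\in S}N_i$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{system} with $\Omega=\{(t,F)\mid t\in T,\ F\in\Delta_t\}$. Let $N_i$ be the set of $x\in Z$ such that, for all $t$ and $k$,
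\begin{equation}\label{shares}
\la z^*_{t,k},x\ra=\sum_{F\in\Delta_t}\la e^*_{t,F,k},x\ra,\qquad\quad \la e^*_{t,F,k},x\ra=0\ \text{ for all $F\in\Delta_t$ with }i\notin F .
\end{equation}
If $S$ lies in no block of $\Delta_t$, then every $e^*_{t,F,k}$ vanishes on $N_S$. Hence so do every $z^*_{t,k}$ and, by (b), the functional $\zeta_t^*$. For $S=[n]$ this applies to all $t$, and (d) gives $N_{[n]}=\{0\}$.

Assume the right-hand side of \eqref{keyeq}, and extend the $\zeta^*_t$ continuously to $Y$. By (c),
\[
\Psi^*\lambda\in\sum_{t:\ \Gamma\not\leq\Delta_t}\la\lambda,y_t\ra\zeta_t^*+Z^\perp .
\]
For each $t$ in this sum, some $S\in\Gamma$ lies in no block of $\Delta_t$, so that $\zeta_t^*\in N_S^\perp$. Also $Z^\perp\subset N_S^\perp$ for all $S$. The left-hand side of \eqref{keyeq} follows.

Conversely, let $\Psi^*\lambda=\sum_{S\in\Gamma}x_S^*$ with $x_S^*\in N_S^\perp$, and let $\Gamma\leq\Delta_t$. For each $S\in\Gamma$, choose a block $F(S)\in\Delta_t$ containing $S$. By biorthogonality, $z_{t,k}+e_{t,F(S),k}\in N_S$. Therefore
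\[
\la\lambda,y_t\ra=\la\Psi^*\lambda,z_{t,k}\ra=\sum_{S\in\Gamma}\la x_S^*,z_{t,k}\ra=-\sum_{S\in\Gamma}\la x_S^*,e_{t,F(S),k}\ra .
\]
By (a), the last sum tends to $0$ as $k\to\infty$. So $\la\lambda,y_t\ra=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
Put $E_\Gamma=\Phi(A_\Gamma-\bar x)$. These subspaces decrease with $\Gamma$, and $E_\top=\Phi(M)$. Let $\pi:X\to Y=X/M$ be the quotient map, and $Q$ the orthogonal projection of $\R^I$ onto $E_\top^\perp$. Define $\Psi:Y\to\R^I$ by $\Psi\pi=Q\Phi$. For each cover $\Delta\neq\top$, fix a basis of $Q(E_\Delta)$. Let $(\Delta_t,y_t)_{t\in T}$ list all pairs made of such a cover and a vector of its basis. Take $N_1,\dots,N_n$ from Lemma~\ref{key}, and set $M_i=\pi^{-1}(N_i)$ and $L_i=\bar x+M_i$. Then $\bigcap_iL_i=L$.

Since $W_\Gamma\subset M^\perp$, we have $\Lambda_\Gamma\subset E_\top^\perp$. Let $\lambda\in E_\top^\perp$. Under the identification of $M^\perp$ with $Y^*$, the functional $\Phi^*\lambda$ corresponds to $\Psi^*\lambda$, and $M_S^\perp$ corresponds to $N_S^\perp$. By \eqref{keyeq}, $\lambda\in\Lambda_\Gamma$ if and only if $\lambda$ is orthogonal to $E_\Delta$ for all $\Delta\geq\Gamma$. Hence $\Lambda_\Gamma=E_\Gamma^\perp$. Formula \eqref{formula} and Lemma~\ref{LP} now give $v(\Gamma)=\val(A_\Gamma)$.
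\end{proof}

\begin{remark}
In a normed space, the hypothesis of Theorem~\ref{converse} just says that $L$ has infinite codimension. It cannot be dropped: if $M^\perp$ is finite-dimensional, its dense subspace $W_\Gamma$ equals $M^\perp$, and no dual has a gap. When the codimension is infinite we may, for example, take $A_\Gamma=L$ on an arbitrary nonempty upward closed set of covers, and $A_\Gamma=X$ elsewhere. The selected duals are then exact, and all the others ignore the affine constraint entirely.
\end{remark}

\begin{remark}
The pattern of \eqref{shares} is borrowed from the secret sharing scheme of Ito, Saito and Nishizeki \cite{ISN}. There a secret is written as a sum of shares, one for each maximal unauthorized set $F$, and each share is given to the participants outside $F$. The induction in Lemma~\ref{system} is a variant of Markushevich's construction of biorthogonal systems; see \cite[Section~1.f]{LT}.
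\end{remark}

\section{Prescribed Optimal Values}

We now prescribe the numbers $v(\Gamma)$ themselves and count the inequalities that this requires.

\begin{definition}
A \emph{profile} is a function $w:\mathcal C\to\R\cup\{-\infty\}$ on a set $\mathcal C$ of covers containing $\top$, such that $w(\top)$ is finite and $w(\Gamma)\leq w(\Delta)$ whenever $\Gamma\leq\Delta$. Problem $\PP$ \emph{realizes} $w$ if $v=w$ on $\mathcal C$. We denote by $r_+(w)$ the least $r\geq0$ for which there are vectors $a(\Gamma),s(\Gamma)\in\R^r_+$, indexed by the covers in $\mathcal C$ with finite value, satisfying
\begin{equation}\label{factor}
w(\Delta)-w(\Gamma)=\la a(\Gamma),s(\Delta)\ra\qquad\text{whenever }\Gamma\leq\Delta .
\end{equation}
\end{definition}

Thus $r_+(w)$ is the nonnegative rank of a matrix whose entries are specified only at comparable pairs. It is finite. Indeed, let $\theta_0<\dots<\theta_m$ be the finite values of $w$. For $l=1,\dots,m$, put $a_l(\Gamma)=1$ if $w(\Gamma)<\theta_l$, put $s_l(\Delta)=\theta_l-\theta_{l-1}$ if $w(\Delta)\geq\theta_l$, and let all other entries be $0$. Then \eqref{factor} holds, so
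\begin{equation}\label{upper}
r_+(w)\leq m .
\end{equation}

\begin{theorem}[A Yannakakis-type realization theorem]\label{rank}
Let $X$ be rich. Every profile $w$ is realized by a generalized linear program in $X$, and the least number of inequalities in such a program is exactly $r_+(w)$. Moreover, every problem $\PP$ realizing $w$ satisfies $|I|\geq r_+(w)$.
\end{theorem}

\begin{proof}
Suppose that $\PP$ realizes $w$, and let $w(\Gamma)$ be finite. By \eqref{formula} and Lemma~\ref{LP}, there are $\lambda^\Gamma\in\Lambda_\Gamma$ and $q^\Gamma\in b+\Lambda_\Gamma^\perp$ with
\[
\lambda^\Gamma\geq0,\qquad\sum_{k\in K}\lambda_k^\Gamma=1,\qquad q_j^\Gamma\leq0\ \ (j\in J),\qquad\la\lambda^\Gamma,b\ra=\max_{k\in K}q_k^\Gamma=w(\Gamma).
\]
Define $s(\Gamma)\in\R_+^I$ by $s_k(\Gamma)=w(\Gamma)-q_k^\Gamma$ for $k\in K$ and $s_j(\Gamma)=-q_j^\Gamma$ for $j\in J$. If $\Gamma\leq\Delta$, then $\lambda^\Gamma\in\Lambda_\Delta$, so $\lambda^\Gamma$ is orthogonal to $q^\Delta-b$. Consequently,
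\[
\la\lambda^\Gamma,s(\Delta)\ra=w(\Delta)-\la\lambda^\Gamma,q^\Delta\ra=w(\Delta)-\la\lambda^\Gamma,b\ra=w(\Delta)-w(\Gamma).
\]
This gives $r_+(w)\leq|I|$. If $K$ is a singleton, the corresponding coordinate of every $s(\Delta)$ is $0$, and $r_+(w)\leq|J|$.

For the opposite direction, take a factorization \eqref{factor} with $r=r_+(w)$. Let $K=\{0\}$ and $J=J_1=\{1,\dots,r\}$. For $\Delta\in\mathcal C$ with finite value, put $p^\Delta=(w(\Delta),-s(\Delta))\in\R^I$, and let $b=p^\top$. For an arbitrary cover $\Gamma$, let $E_\Gamma=\R^I$ if $\Gamma\leq\Delta$ for some $\Delta\in\mathcal C$ with $w(\Delta)=-\infty$. Otherwise let
\[
E_\Gamma=\spn\{p^\Delta-b\mid\Delta\in\mathcal C,\ \Delta\geq\Gamma\}.
\]
These subspaces decrease with $\Gamma$, and $E_\top=\{0\}$.

Choose a countable set $G\subset X^*$ which contains a weak$^*$-bounded independent sequence and separates the points of the span of a bounded independent sequence in $X$. Let $M$ be the common kernel of $G$. Then $X/M$ is rich and countably separated. Take linearly independent $u_0^*,\dots,u_r^*\in G$, so that $\Phi$ maps $X$ onto $\R^I$ and vanishes on $M$. Let $R$ be a linear right inverse of $\Phi$. Apply Theorem~\ref{converse} with
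\[
\bar x=0,\qquad L=M,\qquad g_j=\la u_j^*,\cdot\ra+b_j,\qquad A_\Gamma=M+R(E_\Gamma).
\]
We obtain a generalized linear program with $r$ inequalities for which
\begin{equation}\label{small}
v(\Gamma)=\inf\{q_0\mid q\in b+E_\Gamma,\ q_1\leq0,\dots,q_r\leq0\}.
\end{equation}
Let $\Gamma\in\mathcal C$. If $w(\Gamma)=-\infty$, then $E_\Gamma=\R^I$ and $v(\Gamma)=-\infty$. Otherwise $b+E_\Gamma$ is the affine hull of the points $p^\Delta$ with $\Delta\geq\Gamma$. By \eqref{factor}, the equation
\[
q_0+\sum_{j=1}^ra_j(\Gamma)q_j=w(\Gamma)
\]
holds at these points, hence on $b+E_\Gamma$. So $q_0\geq w(\Gamma)$ at every feasible point of \eqref{small}, with equality at $p^\Gamma$. Thus $v(\Gamma)=w(\Gamma)$.
\end{proof}

\begin{remark}
Yannakakis \cite{Ya} expressed the size of the smallest extended formulation of a polytope through the nonnegative rank of its slack matrix. The pairing of multipliers with slacks in the first half of the proof is his idea. Here the slack matrix is replaced by the differences of dual values, and only comparable pairs of covers impose a condition.
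\end{remark}

\begin{corollary}\label{one}
Let $X$ be rich. Assign an arbitrary $d(\Gamma)\in[0,+\infty]$ to each of the $2^{n-1}-1$ splittings $\Gamma$. There is a generalized linear program in $X$ with at most one inequality and optimal value $0$ such that $v(\Gamma)=-d(\Gamma)$ for every splitting. The same holds for any family of pairwise incomparable covers different from $\top$.
\end{corollary}

\begin{proof}
In \eqref{factor}, take $r=1$, $a(\top)=0$, $s(\top)=1$, and $a(\Gamma)=d(\Gamma)$, $s(\Gamma)=0$ whenever $d(\Gamma)$ is finite.
\end{proof}

By Remark~\ref{two}, the set of splittings for which the condition $0\in\partial\varphi(u)+N_D(u)$ holds at a solution is therefore arbitrary too. For $n=3$, the gaps in Corollary~\ref{one} can be produced by simple explicit data.

\begin{example}\label{three}
Let $C:\ell_2\to\ell_2$ be given by $(C\xi)_k=\xi_k/k$, and let $c=(1/k)_{k\geq1}\in\ell_2\setminus C(\ell_2)$. Write the points of $X=(\ell_2\times\ell_2)^3$ as $x=(\xi_t,\eta_t)_{t=1}^3$, and put
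\[
L_i=\{x\mid\eta_i=C\xi_i,\ \eta_t=0\text{ for }t\neq i\}\qquad(i=1,2,3).
\]
Given $d_1,d_2,d_3\in[0,\infty)$, minimize $-\sum_td_t\la c,\xi_t\ra$ subject to $x\in L_1\cap L_2\cap L_3$ and $\sum_t\la c,\xi_t\ra\leq1$, the inequality being attached to $D_1$. The only feasible point is $0$. Let $\Gamma_i$ be the splitting which isolates $i$. The other two subspaces intersect in the $\xi_i$-factor. Hence $W_{\Gamma_i}$ consists of the functionals whose $\xi_i$-component lies in $C(\ell_2)$. So $(1,\lambda_1)\in\Lambda_{\Gamma_i}$ exactly when $\lambda_1=d_i$, and \eqref{formula} gives $v(\Gamma_i)=-d_i$. In particular, the no-gap assertion asked about at the end of \cite{LY} fails.
\end{example}

Comparable covers behave differently: each strict increase along a chain requires an inequality.

\begin{corollary}\label{chain}
If a profile $w$ takes $h+1$ different finite values on a chain of covers, then $r_+(w)\geq h$. Equality holds if $w$ has no other finite values.
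\end{corollary}

\begin{proof}
Realize $w$ in $\ell_2$ with $r=r_+(w)$ inequalities. By \eqref{formula}, the chain yields $h+1$ distinct nested nonzero subspaces $\Lambda_\Gamma$ of $\R^{1+r}$. Hence $h\leq r$. The second assertion follows from \eqref{upper}.
\end{proof}

For instance, let $\Gamma_k$ consist of all $k$-element subsets of $[n]$. Any nondecreasing sequence of reals occurs as $v(\Gamma_1),\dots,v(\Gamma_n)$, and it requires exactly as many inequalities as it has strict increases. If $w(\Gamma)$ is the number of nonempty sets contained in a block of $\Gamma$, for all covers $\Gamma$, then adding these sets one at a time shows that $r_+(w)=2^n-n-1$. In general, however, chains do not determine $r_+(w)$.

\begin{example}\label{generic}
Let $n\geq6$, and let $\mathcal C$ be the set of partitions of $[n]$. Its maximal chains have $n$ elements. The profile $w_0(\Gamma)=-|\Gamma|$ has $r_+(w_0)=n-1$ by Corollary~\ref{chain}. Let $w$ satisfy $|w-w_0|<1/2$ and have algebraically independent values over $\mathbb Q$. We claim that $r_+(w)\geq n$.

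Otherwise $w$ is realized with $n-1$ inequalities. Looking at maximal chains, we see that $\Lambda_\Gamma\subset\R^n$ has dimension $n+1-|\Gamma|$. A partition with at most $n-2$ blocks has two different refinements with one more block. Their values differ, so their subspaces are different hyperplanes of $\Lambda_\Gamma$ and span it. By induction, all $\Lambda_\Gamma$ are spanned by subsets of a fixed family of $1+\binom n2$ vectors. The finite optimal value of a linear program lies in the field generated by its data. By \eqref{formula}, all values of $w$ thus lie in the field generated by the $n\big(2+\binom n2\big)$ coordinates of these vectors and of $b$. For $n\geq6$ the number of partitions is larger than this, a contradiction.
\end{example}

Richness fails only in degenerate cases. The next theorem makes this precise for a class which includes all Fr\'echet spaces and their countable strict inductive limits.

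\begin{theorem}[A dichotomy theorem]
If $X$ is complete and bornological, then exactly one of the following holds.
\begin{itemize}
\item[\rm(a)] $X$ is isomorphic to a product or a locally convex direct sum of copies of $\R$, and $v(\Gamma)=v(\top)$ for every problem $\PP$ in $X$ and every cover $\Gamma$.
\item[\rm(b)] For every $n$, every profile $w$ is realized in $X$ by a generalized linear program with $r_+(w)$ inequalities.
\end{itemize}
\end{theorem}

\begin{proof}
The two statements exclude each other, and (b) holds if $X$ is rich. There are two other cases. By \eqref{formula}, it suffices in each to identify $X$ and show that $W_\Gamma=M^\perp$.

Suppose that all bounded subsets of $X$ are finite-dimensional. Then every seminorm is bounded on bounded sets, hence continuous. So $X$ has its finest locally convex topology and is a direct sum of lines. A functional vanishing on $M$ factors linearly through the natural map $X\to\prod_{S\in\Gamma}X/M_S$. All linear functionals on $X$ are continuous, so $W_\Gamma=M^\perp$.

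Suppose that all weak$^*$-bounded subsets of $X^*$ are finite-dimensional. This applies to polars of neighbourhoods of $0$, so $X$ carries its weak topology. Being complete, $X$ is the algebraic dual of $X^*$, which is a product of lines. Every subspace of $X^*$ is then weak$^*$-closed, and again $W_\Gamma=M^\perp$.
\end{proof}

\section{Comparison of Dual Problems}

In this section the sets $D_1,\dots,D_n$ are fixed and the objective varies. Write $\Gamma\sqsubseteq\Delta$ if $v(\Gamma)\leq v(\Delta)$ for every continuous linear objective. We call $\sqsubseteq$ the \emph{comparison relation} of $D_1,\dots,D_n$. Put
\[
h_\Gamma(x^*)=\inf\Big\{\sum_{S\in\Gamma}\sigma_{D_S}(x_S^*)\ \Big|\ \sum_{S\in\Gamma}x_S^*=x^*\Big\}.
\]
This function is subadditive, and $h_\Gamma(x^*)\geq\la x^*,\bar x\ra$. For any objective, $v(\Gamma)=\sup_{x^*}[-f^*(-x^*)-h_\Gamma(x^*)]$. For $f=-x^*$ this is $-h_\Gamma(x^*)$. Hence
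\begin{equation}\label{h}
\Gamma\sqsubseteq\Delta\quad\Longleftrightarrow\quad h_\Gamma\geq h_\Delta,
\end{equation}
and in that case $v(\Gamma)\leq v(\Delta)$ for all polyhedral objectives as well. In particular, $\top\sqsubseteq\Gamma$ means that $(\mathcal D_\Gamma)$ never has a gap.

\begin{theorem}[Comparison theorem]\label{compare}
Let $X$ be an infinite-dimensional Hilbert space. A binary relation $\sqsubseteq$ on the covers is the comparison relation of some generalized polyhedral convex sets $D_1,\dots,D_n\subset X$ with a common point if and only if:
\begin{itemize}
\item[\rm(R1)] $\Gamma\leq\Delta$ implies $\Gamma\sqsubseteq\Delta$;
\item[\rm(R2)] $\sqsubseteq$ is transitive;
\item[\rm(R3)] $\Gamma\sqsubseteq\Delta$ and $\Gamma'\sqsubseteq\Delta$ imply $\Gamma\vee\Gamma'\sqsubseteq\Delta$.
\end{itemize}
The sets can then be chosen to be closed linear subspaces.
\end{theorem}

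The proof uses a version of \eqref{shares} in which the spaces $W_\Gamma$ can be computed completely.

\begin{lemma}\label{hilbert}
Let $X$ be an infinite-dimensional Hilbert space, and $\mathcal T$ a set of covers not containing $\top$. There are closed subspaces $D_i=M_i$ of $X$ whose comparison relation is given by
\begin{equation}\label{test}
\Gamma\sqsubseteq\Delta\quad\Longleftrightarrow\quad\text{every $\Theta\in\mathcal T$ with $\Delta\leq\Theta$ satisfies $\Gamma\leq\Theta$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $C$ be the operator of Example~\ref{three}. For $\Theta\in\mathcal T$, put $H_\Theta=\ell_2\times(\ell_2)^\Theta$ and
\[
M_i^\Theta=\Big\{(\xi,(\eta_F)_{F\in\Theta})\in H_\Theta\ \Big|\ C\xi=\sum_{F\in\Theta}\eta_F,\quad\eta_F=0\text{ if }i\notin F\Big\}.
\]
Define $M_S^\Theta$ and $W_\Gamma^\Theta$ accordingly. If $S$ lies in no block of $\Theta$, then $M_S^\Theta=\{0\}$, because $C$ is injective. So $W_\Gamma^\Theta=H_\Theta$ when $\Gamma\not\leq\Theta$. If $S$ lies in some block, then
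\[
(M_S^\Theta)^\perp=\{(-Cu,(u_F)_{F\in\Theta})\mid u\in\ell_2,\ u_F=u\text{ for all }F\supset S\}.
\]
Now let $\Gamma\leq\Theta$. Each $F\in\Theta$ differs from $[n]$, so some $S\in\Gamma$ is not contained in $F$. For this $S$, the space $(M_S^\Theta)^\perp$ contains the whole factor indexed by $F$. It follows that $W_\Gamma^\Theta=C(\ell_2)\times(\ell_2)^\Theta$. This is a proper subspace of $H_\Theta$, the same for all $\Gamma\leq\Theta$.

Write $X=X'\oplus\bigoplus_{\Theta\in\mathcal T}H_\Theta$ and put $M_i=\bigoplus_\Theta M_i^\Theta$. Then $W_\Gamma=X'\oplus\bigoplus_\Theta W_\Gamma^\Theta$, so the right-hand side of \eqref{test} says that $W_\Gamma\subset W_\Delta$. Since $h_\Gamma$ is the indicator function of $W_\Gamma$, the lemma follows from \eqref{h}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{compare}]
A comparison relation satisfies (R1) by Theorem~\ref{direct}, and (R2) by definition. To check (R3), let $x^*=\sum_{S\in\Gamma\vee\Gamma'}x_S^*$. Let $y^*$ be the sum of the terms with $S\in\Gamma$. The remaining blocks belong to $\Gamma'$. Hence
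\[
\sum_{S\in\Gamma\vee\Gamma'}\sigma_{D_S}(x_S^*)\geq h_\Gamma(y^*)+h_{\Gamma'}(x^*-y^*)\geq h_\Delta(y^*)+h_\Delta(x^*-y^*)\geq h_\Delta(x^*).
\]
Taking the infimum gives $h_{\Gamma\vee\Gamma'}\geq h_\Delta$.

Conversely, let $\sqsubseteq$ satisfy (R1)--(R3). For a cover $\Delta$, let $\widehat\Delta$ be the least upper bound of all $\Gamma$ with $\Gamma\sqsubseteq\Delta$. By (R3), $\widehat\Delta\sqsubseteq\Delta$. Together with (R1) and (R2), this shows that $\Gamma\sqsubseteq\Delta$ if and only if $\Gamma\leq\widehat\Delta$. Let $\mathcal T$ consist of the covers $\widehat\Delta$ different from $\top$. By Lemma~\ref{hilbert}, it suffices to verify \eqref{test} for the given relation. If $\Gamma\sqsubseteq\Delta$ and $\Delta\leq\widehat{\Delta'}$, then $\Gamma\sqsubseteq\Delta'$ by (R2), so $\Gamma\leq\widehat{\Delta'}$. If the right-hand side of \eqref{test} holds, then $\Gamma\leq\widehat\Delta$: either $\widehat\Delta=\top$, or we may take $\Theta=\widehat\Delta$. Thus $\Gamma\sqsubseteq\Delta$.
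\end{proof}

\begin{corollary}\label{upset}
In an infinite-dimensional Hilbert space, every nonempty upward closed set of covers equals $\{\Gamma\mid\top\sqsubseteq\Gamma\}$ for some closed subspaces $D_1,\dots,D_n$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{hilbert} to the complement of the given set.
\end{proof}

Theorem~\ref{rank} holds in every infinite-dimensional Banach space, but Theorem~\ref{compare} does not. An infinite-dimensional Banach space is \emph{hereditarily indecomposable} if it contains no topological direct sum of two infinite-dimensional closed subspaces \cite{GM}. Ferenczi \cite{Fz} proved that there is an infinite-dimensional Banach space all of whose infinite-dimensional quotients have this property.

\begin{proposition}\label{HI}
Let $X$ be a Banach space whose infinite-dimensional quotients are all hereditarily indecomposable. Then every comparison relation in $X$ obeys the additional rule
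\[
\top\sqsubseteq\Gamma'\vee\Gamma''\quad\Longrightarrow\quad\top\sqsubseteq\Gamma'\ \text{ or }\ \top\sqsubseteq\Gamma''.
\]
\end{proposition}

\begin{proof}
Let $\Gamma=\Gamma'\vee\Gamma''$ and suppose that $\top\sqsubseteq\Gamma$. An objective $x^*\in M^\perp$ is constant on the feasible set, so $v(\Gamma)$ is finite for it. By \eqref{formula}, $x^*\in W_\Gamma+\spn\{u_j^*\mid j\in J\}$. Thus $W_\Gamma$ has finite codimension in $M^\perp$. Now $W_\Gamma$ is the range of the adjoint of the natural injection
\[
U:X/M\to\prod_{S\in\Gamma}X/M_S .
\]
The range of a bounded operator between Banach spaces is closed if it has finite codimension. By the closed range theorem, $U$ is an isomorphism onto its range.

Suppose that $M_S/M$ is infinite-dimensional for every $S\in\Gamma$. Then $X/M$ is hereditarily indecomposable. Each map $X/M\to X/M_S$ is strictly singular, since a closed subspace on which it is bounded below forms a topological direct sum with $M_S/M$. Finite sums of strictly singular operators are strictly singular \cite[Section~2.c]{LT}. So $U$ is strictly singular, which is impossible.

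Hence $M_S/M$ is finite-dimensional for some $S\in\Gamma$, say $S\in\Gamma'$. Then $W_{\Gamma'}$ is a finite-dimensional extension of $M_S^\perp$, so it is weak$^*$-closed and equals $M^\perp$. By \eqref{formula}, $\top\sqsubseteq\Gamma'$.
\end{proof}

By Corollary~\ref{upset}, this rule fails in $\ell_2$ already for $n=3$, with $\Gamma'=\{\{1,2\},\{3\}\}$ and $\Gamma''=\{\{1,3\},\{2\}\}$.

\medskip
Theorem~\ref{rank} reduces the size of a realization to a finite-dimensional factorization problem, and one quantitative question about that problem is left open here. \emph{Is $r_+(w)$ bounded by a polynomial in $n$ for all profiles on the partitions of $[n]$?} By Example~\ref{generic} and \eqref{upper}, for $n\geq6$ the maximum is at least $n$ and is smaller than the number of partitions.

\end{document}
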